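\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ga}{G_\alpha}
\newcommand{\Ra}{R_\alpha}
\newcommand{\Va}{V_\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}

\newtheorem{teo}{Theorem}[section]
\newtheorem{cor}[teo]{Corollary}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[teo]{Definition}
\newtheorem{remarks}[teo]{Remarks}
\newtheorem{example}[teo]{Example}

\title{Optimal stopping for Markov processes with two-sided jumps:\\ the number of equations in the verification theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Markov processes without negative jumps, Crocce and Mordecki verify a Green kernel formula for the value of an optimal stopping problem by means of inequalities and one scalar equation. We determine how many linear equations their theorem needs, in the worst case over rewards, when negative jumps are allowed. Under continuity and accessibility assumptions, the number is the rank of the kernel of downward jumps across the threshold, plus one if the threshold is regular for the lower half-line. For a L\'evy-driven Ornstein-Uhlenbeck process with a Gaussian component, it is finite only if the negative jumps have a rational Laplace transform. For these processes we also count the equations needed for accuracy $\eps$. If the negative jumps are bounded, $O(\eps^{-1/4})$ equations suffice, and an atom makes this order necessary. If their sizes have L\'evy density $\lambda y^{\kappa-1}e^{-\theta y}$, with $\lambda,\theta>0$ and $\kappa>-2$ not a positive integer, the number is asymptotic to $\log^2(1/\eps)/(2\pi^2(\kappa+4))$, whatever the positive jumps.
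\end{abstract}

\section{Introduction}

Let $X$ be a real valued Markov process, $g\geq0$ a continuous reward and $\alpha>0$ a discount rate. The optimal stopping problem asks for the value function
\begin{equation}\label{eq:osp}
\Va(x)=\sup_\tau\E_x\big(e^{-\alpha\tau}g(X_\tau)\big)
\end{equation}
and for a stopping time that attains it. Often the expected answer is to stop above a threshold $b$, and the task is to verify this.

By \cite{dynkin}, $\Va$ is the least $\alpha$-excessive majorant of $g$. The representation approach of \cite{salminen} looks for it in the form of an integral of a kernel; see also \cite{cst} and \cite{cm14}. For Hunt processes, \cite{ms} take as candidate a Green potential $W$ of a measure on $[b,\infty)$. Their verification theorem requires $W(x)=g(x)$ for every $x\geq b$, which is a continuum of equations. \cite{cm} showed that, for a natural choice of the measure, the single equation $W(b)=g(b)$ is enough when $X$ has no negative jumps. In this way they solved a problem for a L\'evy-driven Ornstein-Uhlenbeck process.

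We ask how far this reduction can be taken. We keep the other hypotheses of their theorem, allow negative jumps, and count the equations that must replace $W(b)=g(b)$. Our lower bounds hold for arbitrary linear equations. Our upper bounds use only equations of the form $W(x_i)=g(x_i)$.

Theorem \ref{teo:rank} gives the exact number, under continuity and accessibility assumptions on $X$. For a L\'evy-driven Ornstein-Uhlenbeck process with a Gaussian component, it shows that the theorem of Crocce and Mordecki fails as soon as there are any negative jumps. No finite system of linear equations repairs it unless these jumps have a rational Laplace transform. Theorem \ref{teo:rates} then gives, for the same processes, the cost of verification up to an error $\eps$. The worst order among bounded negative jumps is $\eps^{-1/4}$. For tempered stable negative jumps, and for gamma negative jumps of non-integer shape, the order is $\log^2(1/\eps)$, and we find the constant.

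The closest earlier results concern first passage. When the jumps of a L\'evy process in one direction are of phase type, or have a rational transform of degree $d$, the overshoot laws in that direction lie in a finite dimensional space \citep{aap,lm,fourati}. In that case our count, $d$ or $d+1$, is the known degree of the Wiener-Hopf factor. Related finite systems were obtained by \cite{jj} for Ornstein-Uhlenbeck processes driven by compound Poisson processes, and by \cite{christensen} for the optimal stopping of autoregressive sequences. To our knowledge, the lower bounds for verification, the formula for general Markov processes and the rates in $\eps$ are new.

The proof has three steps. The first identifies the number of equations with the rank of the block $x\geq b>y$ of the Green kernel $\Ga(x,dy)$. For $\eps>0$ the rank is replaced by a width, and we use standard arguments from that theory \citep{pinkus}.

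The second step compares this block with the same block of the generator. Its model is the nullity theorem, by which corresponding off-diagonal blocks of a matrix and of its inverse have equal rank \citep[see][]{sn}. Here the rank can increase by one, because the process may cross $b$ continuously. For the rates we need a quantitative comparison, valid for arbitrary positive jumps and an unbounded drift.

The third step estimates the block of the generator, which is a Hankel operator. Root-exponential decay for Hankel matrices with power entries goes back to \cite{widom}. Our upper bound approximates a power by exponential sums through the trapezoidal rule, as in \cite{bm}, with the tapered density of nodes discussed by \cite{tnw}. The sharp exponent for uniform approximation of a negative power on $[1,\infty)$ was found recently in \cite{sga}. We need different norms, and prove the estimates that we use.

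Section \ref{s:2} contains the definitions and the statements. Section \ref{s:3} proves the exact counts. Section \ref{s:4} proves the rates for Ornstein-Uhlenbeck processes and returns to the example of Crocce and Mordecki.

\section{Preliminaries and main result}\label{s:2}

Let $X$ be a standard Markov process on $\R$: it is time-homogeneous, non-terminating, c\`adl\`ag, strong Markov and quasi-left-continuous. Its Green kernel and resolvent are
\[
\Ga(x,dy)=\int_0^\infty e^{-\alpha t}\P_x(X_t\in dy)\,dt,\qquad \Ra f(x)=\int f(y)\Ga(x,dy).
\]
Discounted quantities are zero at an infinite time. If $\Ra|f|<\infty$ and $\tau$ is a stopping time, Dynkin's formula reads
\begin{equation}\label{eq:dynkin}
\Ra f(x)=\E_x\int_0^\tau e^{-\alpha t}f(X_t)\,dt+\E_x\big(e^{-\alpha\tau}\Ra f(X_\tau)\big).
\end{equation}
Fix a level $b$ and put
\[
S=[b,\infty),\qquad \tau_z=\inf\{t\geq0\colon X_t\geq z\},\qquad T=\inf\{t\geq0\colon X_t<b\}.
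\]
We write $\|\cdot\|$ and $\|\cdot\|_S$ for the supremum norms on $\R$ and on $S$, and $\B$ for the space of bounded Borel functions that vanish on $S$. Functions on $S^c$ are extended by zero.

\begin{defn}
Let $g\geq0$ be continuous, let $f$ be Borel with $\Ra|f|<\infty$, and put
\[
W(x)=\int_Sf(y)\Ga(x,dy),\qquad V^b(x)=\E_x\big(e^{-\alpha\tau_b}g(X_{\tau_b})\big).
\]
The pair $(f,g)$ is \emph{admissible} if
\[
f\geq0\text{ on }S,\qquad g=\Ra f\text{ on }S,\qquad W\geq g\text{ on }S^c.
\]
It is \emph{normalized} if also $|f|\leq1$ on $S^c$. Its \emph{error} is $\max(\|\Va-W\|,\|V^b-W\|)$.
\end{defn}

The error is zero exactly when $\tau_b$ is optimal in \eqref{eq:osp} and $W$ is the value function. Theorem 2.2 of \cite{cm} says that, if $X$ has no negative jumps, every admissible pair with $W(b)=g(b)$ has error zero. (Their condition (iv) is printed for $x\geq x^*$. We read it for $x\leq x^*$, as their proof does.)

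On $S$ the mismatch $g-W$ equals $\Ra h$, where $h=f\ind{S^c}$. Any linear condition on the mismatch is therefore a linear condition on $h$.

\begin{defn}
An \emph{equation} is a condition $\Phi(f\ind{S^c})=0$, where $\Phi$ is a real linear functional, not necessarily continuous. It may depend on $X$, $\alpha$ and $b$. A \emph{matching equation} is one of the form $W(x)=g(x)$, with $x\in S$.

For $\eps\geq0$, let $N(\eps)\in\{0,1,\dots,\infty\}$ be the least size of a system of equations such that every normalized admissible pair satisfying it has error at most $\eps$. Define $N^*(\eps)\geq N(\eps)$ in the same way with matching equations only.
\end{defn}

We make two assumptions on the process.
\begin{itemize}
\item[(A1)] $\Ra$ maps bounded continuous functions to continuous functions, and $\inf_{x\in S}\Ga(x,[z,\infty))>0$ for every $z$.
\item[(A2)] $X$ has a jump kernel $J$. That is, for predictable $Z\geq0$ and Borel $F\geq0$,
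\[
\E_x\sum_{t\colon\Delta X_t\neq0}Z_tF(X_{t-},X_t)=\E_x\int_0^\infty Z_t\int F(X_t,y)J(X_t,dy)\,dt.
\]
For $w\in C_c(S^c)$, the function $Jw(x)=\int w(y)J(x,dy)$ is bounded and continuous on $S$.
\end{itemize}
The rank of the downward jumps across $b$ and the regularity index of $b$ are
\[
\rho=\dim\{Jw|_S\colon w\in C_c(S^c)\},\qquad \iota=\P_b(T=0).
\]
By Blumenthal's law, $\iota\in\{0,1\}$.

Our main example is the L\'evy-driven Ornstein-Uhlenbeck process
\begin{equation}\label{eq:ou}
dX_t=-\gamma X_t\,dt+dL_t,\qquad\text{that is,}\qquad X_t=e^{-\gamma t}x+\int_0^te^{-\gamma(t-r)}dL_r.
\end{equation}
Here $\gamma\geq0$, so L\'evy processes are included, and $L$ has triplet $(\mu,\sigma^2,\Pi)$. The generator is $Av(x)=\frac{\sigma^2}2v''(x)-\gamma xv'(x)+\I v(x)$, where
\[
\I v(x)=\mu v'(x)+\int\big(v(x+y)-v(x)-yv'(x)\ind{\{|y|\leq1\}}\big)\Pi(dy).
\]
Let $\nu(dy)=\Pi(-dy)$, $y>0$, be the L\'evy measure of the sizes of the negative jumps.

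The \emph{degree} of a measure or function on $(0,\infty)$ is the least order of a non-trivial homogeneous linear differential equation with constant coefficients that it satisfies as a distribution. It is $\infty$ if there is none. Let $d$ be the degree of $\nu$. Then $d<\infty$ exactly when $\nu$ has a density that is a finite sum $\sum_jp_j(y)e^{-\theta_jy}$, with non-zero polynomials $p_j$ and distinct complex $\theta_j$. This is the class with rational Laplace transform; in it $\nu$ is finite and $d=\sum_j(1+\deg p_j)$. Thus $d=0$ means no negative jumps, and $d=1$ means exponential ones.

\subsection{Main results}

\begin{teo}\label{teo:rank}
Let $X$ be a standard Markov process satisfying {\rm(A1)} and {\rm(A2)}. Then
\[
N(0)=N^*(0)=\rho+\iota.
\]
If $r=\rho+\iota$ is finite, there are points $x_1,\dots,x_r\in S$ such that an admissible pair, normalized or not, has error zero if and only if
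\[
g(x_i)=\int_Sf(y)\Ga(x_i,dy),\qquad i=1,\dots,r.
\]
One can take $x_1=b$ when $\Ga(b,S^c)>0$.
\end{teo}

\begin{cor}\label{cor:ou}
Let $X$ be given by \eqref{eq:ou}, with $\sigma>0$ or $\Pi(0,\infty)>0$. Consider the condition
\begin{equation}\label{eq:up}
L\text{ has bounded variation and }\mu_0:=\mu-\int_{|y|\leq1}y\,\Pi(dy)\geq\gamma b.
\end{equation}
Then $N(0)=d$ if \eqref{eq:up} holds, and $N(0)=d+1$ otherwise. The equation $W(b)=g(b)$ implies error zero for all admissible pairs if and only if either there are no negative jumps, or they are exponential and \eqref{eq:up} holds.
\end{cor}

\begin{teo}\label{teo:rates}
Let $X$ be given by \eqref{eq:ou}, with $\sigma>0$ and arbitrary positive jumps. The following hold as $\eps\to0$.
\begin{itemize}
\item[\rm(i)] If $\nu$ has bounded support, then $N^*(\eps)=O(\eps^{-1/4})$.
\item[\rm(ii)] If $\nu$ has an atom, then $N(\eps)\geq c\,\eps^{-1/4}$ for some $c>0$.
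\item[\rm(iii)] If $\nu(dy)=\lambda y^{\kappa-1}e^{-\theta y}dy$, with $\lambda,\theta>0$, $\kappa>-2$ and $\kappa\notin\{1,2,\dots\}$, then
\[
N(\eps)\sim N^*(\eps)\sim\frac{\log^2(1/\eps)}{2\pi^2(\kappa+4)}.
\]
\end{itemize}
\end{teo}

\begin{remarks}\label{rem}
(a) Part (iii) covers tempered stable jumps ($\kappa<0$), variance gamma jumps ($\kappa=0$) and gamma distributed jumps of non-integer shape ($\kappa>0$). The constant depends on $\kappa$ alone.

(b) With too few equations the stopping rule fails, and not only the formula for its value. The three results remain true if the error is replaced by the loss $\|\Va-V^b\|$. For the upper bounds, the loss is at most twice the error. For the lower bounds, see Lemma \ref{lem:lower}.

(c) As in Theorem 2.2 of \cite{cm}, $g$ may differ from $\Ra f$ below $b$, and our counterexamples use this freedom. We claim no lower bound for the subclass in which $g=\Ra f$ on all of $\R$.
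\end{remarks}

\section{Proofs}\label{s:3}

We often use the equality of row and column ranks, in the following form. Let $(m_x)$ be a family of measures, and let $w$ range over a vector space of functions that separates their linear combinations. Then the space of functions $x\mapsto\int w\,dm_x$ has the same dimension as the span of the $m_x$.

We first deduce the corollary from the theorem.

\begin{proof}[Proof of Corollary \ref{cor:ou}]
Replacing $X$ by $X-b$ changes $\mu$ into $\mu-\gamma b$, so we may take $b=0$. By \eqref{eq:ou}, $X_t$ is continuous and increasing in $x$. Its law is unbounded above for $t>0$, because $\sigma>0$ or $\Pi(0,\infty)>0$. This gives (A1). Assumption (A2) holds with
\[
Jw(x)=\int w(x-y)\nu(dy)=\int_{(0,\infty)}w(-z)\nu_x(dz),\qquad x\geq0,
\]
where $\nu_x=\nu(x+\cdot)$ on $(0,\infty)$. Hence $\rho$ is the dimension of the span of the $\nu_x$, $x\geq0$.

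The equality $\rho=d$ is a form of Kronecker's theorem. Every $\nu_x$ solves each constant coefficient equation that $\nu$ solves, so $\rho\leq d$. If $\rho<\infty$, the span is a closed space of distributions on $(0,\infty)$. It is invariant under these shifts, hence under differentiation. Therefore $\nu,\nu',\dots,\nu^{(\rho)}$ are linearly dependent, and $d\leq\rho$.

Under $\P_0$ we have $X_t=L_t+o(t)$ as $t\to0$. Almost surely, $\liminf_{t\to0}L_t/t=-\infty$ if $L$ has unbounded variation, and $L_t/t\to\mu_0$ otherwise \citep[Theorems 47.1 and 43.20]{sato}. So $\iota=1$ whenever \eqref{eq:up} fails. If \eqref{eq:up} holds and $d<\infty$, then $L$ is non-decreasing until its first negative jump, which occurs at a positive time. In this case $\iota=0$. If $d=\infty$, the value of $\iota$ does not matter.

For the last assertion, $\rho+\iota\leq1$ holds exactly in the two cases listed. If $\rho+\iota=1$, then either $\iota=1$ or there are negative jumps. In both cases $\Ga(0,S^c)>0$, so we can take $x_1=0$.
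\end{proof}

The next three lemmas reduce the counts to properties of $\Ra$ on $\B$.

\begin{lem}\label{lem:error}
The error of an admissible pair equals $\|\Ra h\|_S$, where $h=f\ind{S^c}$.
\end{lem}

\begin{proof}
Let $\eps=\|\Ra h\|_S$. On $S$ we have $V^b-W=g-W=\Ra h$, so the error is at least $\eps$. Conversely, $g\leq W+\eps$ on $\R$, and \eqref{eq:dynkin} applied to $f\ind S\geq0$ gives $\Va\leq W+\eps$. The same formula gives $W(x)=\E_x(e^{-\alpha\tau_b}W(X_{\tau_b}))$. Since $X_{\tau_b}\in S$, we obtain $\Va\geq V^b\geq W-\eps$.
\end{proof}

\begin{lem}\label{lem:lower}
Assume {\rm(A1)}. Let $\mathcal E\subset\B$ be a space of dimension $n$ such that $\Ra h$ is continuous and $\|\Ra h\|_S>\eps\|h\|$ for every non-zero $h\in\mathcal E$. Then $N(\eps)\geq n$. If the error is replaced by the loss, the bound is $n$ for $\eps=0$ and $n-1$ for $\eps>0$.
\end{lem}

\begin{proof}
Any $n-1$ equations have a solution $h\in\mathcal E$ with $\|h\|=1$. Put $u=\Ra h$, and choose the sign of $h$ so that $u(b)\leq0$. Take $z\geq b$ and a continuous $\varphi$ with $\ind{[z+1,\infty)}\leq\varphi\leq\ind{[z,\infty)}$. By (A1) there is $M>0$ such that $M\Ra\varphi\geq\|u\|$ on $S$. Define
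\[
f=h+M\varphi,\qquad W=M\Ra\varphi,\qquad g(x)=\big(W(x)+u(x\vee b)\big)^+.
\]
Then $g$ is continuous, $g=W+u=\Ra f$ on $S$, and $g\leq W$ on $S^c$. The pair is admissible and normalized, and it satisfies the equations. By Lemma \ref{lem:error}, its error exceeds $\eps$.

For the loss, we arrange that $u(x_0)<-\eps$ at some $x_0\in S$. If $u(b)=0$ this is possible, because the sign of $h$ is still free. When $\eps>0$, we force $u(b)=0$ by using one of the $n-1$ equations. When $\eps=0$ and $u(b)<0$, we take $x_0=b$. Stopping at $\tau_z$ and using \eqref{eq:dynkin} gives
\[
\Va(x_0)\geq W(x_0)-\|u\|\,\E_{x_0}e^{-\alpha\tau_z},\qquad\text{while}\qquad V^b(x_0)=W(x_0)+u(x_0).
\]
Since $\tau_z\to\infty$ as $z\to\infty$, the loss exceeds $\eps$ for large $z$.
\end{proof}

\begin{lem}\label{lem:points}
If $\|\Ra h\|_S\leq\eps\|h\|$ on a subspace $\B_0\subset\B$ of codimension at most $n$, then $N^*((2n+1)\eps)\leq n$.
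\end{lem}

\begin{proof}
For $x\in S$, the Hahn-Banach theorem gives $\Ra h(x)=\Phi_x(h)+\Phi'_x(h)$, with linear functionals on $\B$ such that $\Phi_x=0$ on $\B_0$ and $\|\Phi'_x\|\leq\eps$. The $\Phi_x$ form a bounded set whose span has dimension $k\leq n$. Choose $x_1,\dots,x_k$ so that $|\det(\Phi_{x_1},\dots,\Phi_{x_k})|$ is at least half its supremum. By Cramer's rule, each $\Phi_x$ is a combination of the $\Phi_{x_i}$ with coefficients in $[-2,2]$.

If $\|h\|\leq1$ and $\Ra h(x_i)=0$ for all $i$, then $|\Phi_{x_i}(h)|\leq\eps$. Hence $\|\Ra h\|_S\leq(2k+1)\eps$, and Lemma \ref{lem:error} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:rank}]
\emph{Step 1: the Green kernel.} Let $r$ be the dimension of the span of the measures $\Ga(x,\cdot)|_{S^c}$, $x\in S$. If $r<\infty$, choose $x_1,\dots,x_r$ whose measures form a basis, starting with $b$ if its measure is not zero. Let $h$ vanish on $S$, with $\Ra|h|<\infty$. Then $\Ra h$ vanishes on $S$ if and only if it vanishes at the $x_i$. Lemma \ref{lem:error} gives the stated equivalence, and $N^*(0)\leq r$.

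For each finite $n\leq r$ there are $h_1,\dots,h_n\in C_c(S^c)$ such that the functions $\Ra h_i|_S$ are linearly independent. Lemma \ref{lem:lower} gives $N(0)\geq r$. It remains to show that $r=\rho+\iota$.

\emph{Step 2: the first passage kernel.} For $x\in S$ put
\[
Hw(x)=\int w(y)H(x,dy)=\E_x\big(e^{-\alpha T}w(X_T)\big).
\]
We claim that the measures $H(x,\cdot)$ span a space of dimension $r$. The space $\mathcal U=\{\Ra h|_S\colon h\in\B\}$ has dimension $r$. By \eqref{eq:dynkin}, $\Ra h=H\Ra h$ on $S$ for $h\in\B$. So the span has dimension at least $r$.

For the converse assume $r<\infty$, and let $w$ be bounded and continuous. Put $O_t=\int_0^t\ind{S^c}(X_v)dv$ and
\[
u_k(x)=\E_x\int_0^\infty e^{-\alpha t}w(X_t)\,ke^{-kO_t}dO_t.
\]
The Markov property and Fubini's theorem give
\[
\Ra(k\ind{S^c}u_k)(x)=\E_x\int_0^\infty e^{-\alpha t}w(X_t)(1-e^{-kO_t})\,k\,dO_t.
\]
Thus $u_k=\Ra(k\ind{S^c}(w-u_k))$, and $u_k|_S\in\mathcal U$. Paths are right-continuous and $S^c$ is open, so $O_t>0$ exactly when $t>T$. On $\{T<\infty\}$ the measures $ke^{-kO_t}dO_t$ therefore converge, from the right, to the unit mass at $T$. On $\{T=\infty\}$ they vanish. Hence $u_k\to Hw$ pointwise on $S$ as $k\to\infty$. A finite dimensional space of functions is closed under pointwise limits, so $Hw\in\mathcal U$. This proves the claim.

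\emph{Step 3: the jump kernel.} Let $w\in\B$ and $x\in S$. If $w(X_T)\neq0$, then $T$ is a jump time and $X_{T-}\in S$. By (A2) with $Z_t=e^{-\alpha t}\ind{\{t\leq T\}}$,
\begin{equation}\label{eq:comp}
Hw(x)=\E_x\int_0^Te^{-\alpha t}Jw(X_t)\,dt.
\end{equation}
Now let $w\in C_c(S^c)$. If $Jw=0$ on $S$, then $Hw=0$. If $Hw=0$ on $S$, the Markov property at time $t$ gives
\[
\E_x\int_0^{t\wedge T}e^{-\alpha v}Jw(X_v)\,dv=0.
\]
Divide by $t$ and let $t\to0$. We get $Jw(x)=0$ for $x>b$, and then for $x=b$ by continuity. So $H$ and $J$ have the same null space in $C_c(S^c)$. The restrictions $H(x,\cdot)|_{S^c}$ therefore span a space of dimension $\rho$.

Each $H(x,\cdot)$ is carried by $S^c\cup\{b\}$. If $\iota=1$, then $H(b,\cdot)=\delta_b$, and $r=\rho+1$. Suppose that $\iota=0$. On $\{T<\infty,X_T=b\}$ the path visits $S^c$ immediately after $T$, so this event is null by the strong Markov property. Hence $H(x,\{b\})=0$ for all $x\in S$, and $r=\rho$.
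\end{proof}

\section{Application: L\'evy-driven Ornstein-Uhlenbeck with two-sided jumps}\label{s:4}

We prove Theorem \ref{teo:rates}. Throughout, $\sigma>0$ and, after a translation, $b=0$. The proof of Corollary \ref{cor:ou} shows that (A1) and (A2) hold and that $\iota=1$. The Gaussian component makes $\Ga(x,\cdot)$ absolutely continuous. Positive constants $c$ and $C$ may depend on the process, on $\alpha$ and on auxiliary parameters that have been fixed.

The exponent $4$ comes from two integrations of order two, one on each side of the threshold. The next two lemmas express this as an upper and a lower estimate.

\begin{lem}\label{lem:reg}
Let $h\in\B$ and $u=\Ra h$. Then $u\in C^1(\R)$ and, in the sense of distributions,
\[
|u''|\leq C\|h\|\text{ on }\R,\qquad |u^{(4)}(x)|\leq C_K\|h\|\,x^{-2}\text{ on }(0,K)\text{ for every }K>0.
\]
\end{lem}

\begin{proof}
We may assume $h\in C_c^\infty(-\infty,0)$. Indeed, any $h\in\B$ is an almost everywhere limit of such functions bounded by $\|h\|$, and the estimates pass to the limit. By \eqref{eq:ou}, $u$ then has bounded derivatives of all orders. By It\^o's formula, $(\alpha-A)u=h$.

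For $v\in C_b^2$ and $0<r\leq1$, put $M_r(x)=\sup_{|z-x|\leq r}|v''(z)|$. Taylor's formula gives $|v'(x)|\leq rM_r(x)+2\|v\|/r$. Splitting the integral in $\I v$ at $|y|=r$, we obtain
\begin{equation}\label{eq:small}
|v'(x)|+|\I v(x)|\leq\eta(r)M_r(x)+Cr^{-2}\|v\|,
\end{equation}
where $\eta(r)=(1+|\mu|)r+\int_{|y|\leq1}\min(y^2,r|y|)\Pi(dy)$ decreases to $0$ as $r\downarrow0$.

Put $F=\alpha u-h-\I u$, so that $\frac{\sigma^2}2u''-\gamma xu'=F$. Equivalently,
\[
\big(u'e^{-\gamma x^2/\sigma^2}\big)'=2\sigma^{-2}Fe^{-\gamma x^2/\sigma^2}.
\]
If $\gamma>0$, integrate from $x$ to $+\infty$ when $x>0$, and to $-\infty$ when $x<0$. The Gaussian tail bound gives $|\gamma xu'(x)|\leq\|F\|$, which is trivial if $\gamma=0$. Therefore
\[
\sigma^2\|u''\|\leq4\|F\|\leq4\eta(r)\|u''\|+Cr^{-2}\|h\|.
\]
A small $r$ gives the first estimate.

The function $v=u''$ satisfies $(\alpha+2\gamma-A)v=0$ on $(0,\infty)$. On $(0,K+1)$ put $D(x)=\min(x,K+1-x,1)$ and $M=\sup D^2|v''|<\infty$. Use \eqref{eq:small} with $r=\delta D(x)$, where $\delta\leq1/2$. Since $M_r(x)\leq4M/D(x)^2$, the equation for $v$ gives
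\[
M\leq C_K\eta(\delta)M+C_K\delta^{-2}\|v\|.
\]
A small $\delta$ gives the second estimate.
\end{proof}

\begin{lem}\label{lem:dual}
For $w\in C_c^\infty(-K,0)$ put $h_w=\ind{S^c}(\alpha-A)w$. Then $\|h_w\|\leq C_K\|w''\|$ and, for every $\phi\in C_c^\infty(0,K)$,
\[
\Big|\int\phi(x)Jw(x)\,dx\Big|\leq C_K\|\phi''\|_{L^1}\|\Ra h_w\|_S.
\]
\end{lem}

\begin{proof}
The first bound follows from the form of $A$ and the support of $w$. We have $w=\Ra(\alpha-A)w$, and $(\alpha-A)w=-Jw$ on $S$. Hence
\[
v:=\Ra(\ind SJw)=\Ra h_w-w.
\]
Formula \eqref{eq:dynkin} at $\tau_0$ gives $\|v\|=\|v\|_S=\|\Ra h_w\|_S$.

Let $A^*\phi=\frac{\sigma^2}2\phi''+\gamma(x\phi)'+\I^*\phi$, where $\I^*$ is the operator $\I$ of $-L$. Taylor's formula with integral remainder gives $\|(\alpha-A^*)\phi\|_{L^1}\leq C_K\|\phi''\|_{L^1}$. For $k\in C_c^\infty(\R)$, integration by parts in $(\alpha-A)\Ra k=k$ yields
\[
\int\phi\,k\,dx=\int\Ra k\cdot(\alpha-A^*)\phi\,dx.
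\]
By bounded almost everywhere convergence, this holds for all bounded Borel $k$. Take $k=\ind SJw$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:rates}, parts {\rm(i)} and {\rm(ii)}]
(i) Let $\nu$ be carried by $(0,K]$. For $n\geq4$ put $x_k=K(k/n)^2$, $0\leq k\leq n$. Suppose that $h\in\B$, $\|h\|\leq1$, and that $u=\Ra h$ vanishes at these points. By Lemma \ref{lem:reg}, $|u|\leq Cx_1^2\leq Cn^{-4}$ on $[0,x_1]$. For $1\leq k\leq n-3$, the function $u$ has four zeros in $[x_k,x_{k+3}]$. On that interval the remainder formula for cubic interpolation gives
\[
|u|\leq C(x_{k+3}-x_k)^4x_k^{-2}\leq C(k/n^2)^4(k/n)^{-4}=Cn^{-4}.
\]
From $x>K$ the process can enter $(-\infty,K]$ only at a point of $[0,K]$. So \eqref{eq:dynkin} extends the bound to all of $S$. By Lemma \ref{lem:error}, $N^*(Cn^{-4})\leq n+1$.

(ii) Let $\nu(\{a\})=m>0$. Choose $\delta\in(0,a/4)$ with $\nu([a-\delta,a+\delta]\setminus\{a\})\leq m/2$. Divide $I=[-a/2,-a/2+\delta]$ into $n$ equal pieces. Let $\psi_k$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, supported in the $k$-th piece and equal to $1$ on its middle third.

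Let $w=\sum c_k\psi_k$ with $\max|c_k|=1$. Then $\|h_w\|\leq Cn^2$, and
\[
|Jw(z+a)-mw(z)|\leq m/2,\qquad z\in I.
\]
So $Jw$ has constant sign and modulus at least $m/2$ on an interval of length $\delta/(3n)$ inside $(0,a)$. Let $\phi$ be a smooth probability density on that interval with $\|\phi''\|_{L^1}\leq Cn^2$. Lemma \ref{lem:dual} gives $\|\Ra h_w\|_S\geq cn^{-2}$. The $h_w$ therefore span a space of dimension $n$ on which $\|\Ra h\|_S\geq cn^{-4}\|h\|$. The potentials are continuous by Lemma \ref{lem:reg}, so Lemma \ref{lem:lower} applies.
\end{proof}

From now on $\nu$ is as in part (iii), and $s=\kappa+4$. The upper bound needs two more lemmas.

\begin{lem}\label{lem:barrier}
For $0<\delta<1$, $\displaystyle\sup_{x>0}\E_x\int_0^Te^{-\alpha t}X_t^{\delta-2}dt<\infty$.
\end{lem}

\begin{proof}
Let $B\geq0$ equal $(z^+)^\delta$ for $z\leq1$, be smooth on $(0,\infty)$ and be constant on $[2,\infty)$. For $0<z\leq1/2$ and $|y|\leq1$,
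\[
|B(z+y)-B(z)-yB'(z)|\leq Cz^{\delta-2}\min(y^2,z|y|).
\]
This follows from Taylor's formula if $|y|\leq z/2$, and from the H\"older continuity of $B$ otherwise. Thus $\I B(z)=o(z^{\delta-2})$, and $-AB(z)\sim\frac{\sigma^2}2\delta(1-\delta)z^{\delta-2}$ as $z\downarrow0$. Also, $AB$ is bounded on $[a,\infty)$ for every $a>0$. Hence there are positive constants with
\[
z^{\delta-2}\leq C_1(\alpha-A)B(z)+C_2,\qquad z>0.
\]
For $0<a<x$ let $T_a=\inf\{t\colon X_t\leq a\}$. Apply It\^o's formula up to $T_a$ to smooth uniform approximations of $B$ that agree with $B$ on $[a/2,\infty)$. In the limit we obtain
\[
\E_x\int_0^{T_a}e^{-\alpha t}X_t^{\delta-2}dt\leq C_1\|B\|+C_2/\alpha.
\]
As $a\downarrow0$, quasi-left-continuity shows that $T_a$ increases to the entrance time of $(-\infty,0]$. That time equals $T$ almost surely, because $\iota=1$.
\end{proof}

\begin{lem}\label{lem:sums}
For every $\zeta>0$ there are $\delta\in(0,1)$ and $C$ with the following property. For all large $\Lambda$ there is an exponentially decaying function $P$, of degree at most $(1+\zeta)\Lambda^2/(2\pi^2s)$, such that
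\[
|y^{\kappa-1}e^{-\theta y}-P(y)|\leq C\Lambda e^{-\Lambda}y^{\delta-5},\qquad y>0.
\]
\end{lem}

\begin{proof}
We use the following bound \citep[Theorem 5.1]{tw}. Let $F$ be analytic in the strip $|\operatorname{Im}z|<\beta$ and tend to zero uniformly at infinity there. If the integral of $|F|$ on each horizontal line of the strip is at most $M$, then for $a>0$
\begin{equation}\label{eq:trap}
\Big|a\sum_{k\in\mathbb Z}F(ka)-\int_\R F\Big|\leq\frac{2M}{e^{2\pi\beta/a}-1}.
\end{equation}
Fix $\delta\in(0,1)$, $\beta\in(0,\pi/2)$ and an integer $m\geq1$ with $p:=m+1-\kappa>0$. Put
\[
F_y(z)=\exp(pz-ye^z),\quad \omega(t)=\max((s-\delta)t,-pt),\quad D(y)=1+y^{\delta-5-m}.
\]
Then $\int_\R F_y=\Gamma(p)y^{-p}$. For $|\operatorname{Im}z|\leq\beta$ and $t=\operatorname{Re}z$,
\[
|F_y(z)|\leq\exp(pt-ye^t\cos\beta)\leq CD(y)e^{-\omega(t)}.
\]
For $t>0$ we used $e^{-v}\leq Cv^{-(p+s-\delta)}$ and $p+s=m+5$.

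Let $\ell=\Lambda^{3/4}$, $I_j=[j\ell,(j+1)\ell]$ and $\omega_j=\min_{I_j}\omega$, for $j\in\mathbb Z$. The entire functions $\chi_j(z)=\pi^{-1/2}\int_{I_j}e^{-(z-v)^2}dv$ add up to $1$ on $\R$. In the strip, $|\chi_j(z)|\leq Ce^{-\operatorname{dist}(t,I_j)^2}$. Since $\omega$ is Lipschitz,
\[
|\chi_j(z)F_y(z)|\leq CD(y)\,e^{-\omega_j}e^{-\operatorname{dist}(t,I_j)^2/2}.
\]
Discard the integrals $\int\chi_jF_y$ with $\omega_j>\Lambda-1$. Their sum is at most $C\ell D(y)e^{-\Lambda}$. To each of the remaining $O(\Lambda/\ell)$ integrals apply \eqref{eq:trap} with step $a_j=2\pi\beta/(\Lambda-\omega_j)$, and omit the nodes at distance more than $\sqrt{2\Lambda}$ from $I_j$. The error for each $j$ is at most $C\ell D(y)e^{-\Lambda}$.

The nodes do not depend on $y$, and a node $t$ contributes a constant multiple of $\exp(-ye^t)$. We have thus found a sum of exponentials within $C\Lambda e^{-\Lambda}D(y)$ of $y^{-p}$. Its number of terms is at most
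\[
\sum_{\omega_j\leq\Lambda-1}\Big(1+\frac{\ell+2\sqrt{2\Lambda}}{a_j}\Big)
\sim\frac1{2\pi\beta}\int_\R(\Lambda-\omega)^+=\frac{\Lambda^2}{4\pi\beta}\Big(\frac1{s-\delta}+\frac1p\Big).
\]
The $m$-th derivative of $y^{\kappa-1}$ is a multiple of $y^{-p}$. Integrating $m$ times from $y=1$, we approximate $y^{\kappa-1}$ by the same exponentials plus a polynomial of degree less than $m$. The error is at most $C\Lambda e^{-\Lambda}(y^{\delta-5}+y^m)$. Multiplication by $e^{-\theta y}$ gives $P$, whose degree is at most the number of nodes plus $m$. The bound on the degree follows by taking $\delta$ small, $\beta$ close to $\pi/2$ and $m$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:rates}, part {\rm(iii)}]
\emph{Upper bound.} Take $P$ from Lemma \ref{lem:sums}, and let $n$ be its degree. For $h\in\B$ and $u=\Ra h$, impose
\[
u(0)=u'(0)=0,\qquad \int_0^\infty u(-z)P(x+z)\,dz=0\quad\text{for all }x>0.
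\]
The shifts of $P$ span a space of dimension at most $n$. So these conditions define a subspace of $\B$ of codimension at most $n+2$. On it, Lemma \ref{lem:reg} gives $|u(-z)|\leq C\|h\|z^2$. Put $w=u\ind{S^c}$. For $x>0$,
\begin{align*}
|Jw(x)|&=\lambda\Big|\int_0^\infty u(-z)\big((x+z)^{\kappa-1}e^{-\theta(x+z)}-P(x+z)\big)dz\Big|\\
&\leq C\Lambda e^{-\Lambda}\|h\|\int_0^\infty z^2(x+z)^{\delta-5}dz\leq C\Lambda e^{-\Lambda}\|h\|\,x^{\delta-2}.
\end{align*}
Since $u(0)=0$, we have $u=Hu=Hw$ on $S$. By \eqref{eq:comp} and Lemma \ref{lem:barrier}, $\|u\|_S\leq C\Lambda e^{-\Lambda}\|h\|$. Lemma \ref{lem:points} now gives
\[
N^*(C\Lambda^3e^{-\Lambda})\leq(1+\zeta)\frac{\Lambda^2}{2\pi^2s}+2
\]
for all large $\Lambda$. As $\zeta$ is arbitrary, $\limsup_{\eps\to0} N^*(\eps)/\log^2(1/\eps)\leq1/(2\pi^2s)$.

\emph{Lower bound, step 1: a positive quadratic form.} Fix an integer $m\geq0$ with $p:=2m+2-\kappa\geq1$. Given a real $q_0\in C_c^\infty(0,\infty)$, define for $x>0$
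\[
\Psi(x)=x^{m+2}q_0(-\log x),\quad w(-x)=e^{\theta x}\Psi^{(m)}(x),\quad \phi(x)=e^{\theta x}\Psi^{(m+1)}(x).
\]
Then $w\in C_c^\infty(-1,0)$ and $\phi\in C_c^\infty(0,1)$. The derivative $\Psi^{(j)}(x)$ is $x^{m+2-j}$ times a fixed linear combination of $q_0,\dots,q_0^{(j)}$, evaluated at $-\log x$. Hence
\begin{equation}\label{eq:norms}
\|w''\|\leq C\sum_{j\leq m+2}\|q_0^{(j)}\|,\qquad \|\phi''\|_{L^1}\leq C\sum_{j\leq m+3}\|q_0^{(j)}\|_{L^1}.
\end{equation}
Integrating by parts $2m+1$ times,
\begin{align*}
\int\phi\,Jw&=\lambda\iint\Psi^{(m+1)}(x)\Psi^{(m)}(z)(x+z)^{\kappa-1}dx\,dz\\
&=-\lambda\prod_{j=1}^{2m+1}(\kappa-j)\iint\frac{\Psi(x)\Psi(z)}{(x+z)^p}\,dx\,dz.
\end{align*}
The product is not zero, because $\kappa$ is not a positive integer.

Put $F(t)=e^{-st/2}q_0(t)$ and $\widehat F(\xi)=\int e^{-i\xi t}F(t)dt$. Substitute $x=e^{-t}$ and $z=e^{-t'}$, and note that $m+3-p/2=s/2$. The last double integral becomes
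\[
\iint\frac{F(t)F(t')}{(2\cosh\frac{t-t'}2)^p}\,dt\,dt'=\frac1{2\pi}\int|\widehat F(\xi)|^2\,\frac{|\Gamma(p/2+i\xi)|^2}{\Gamma(p)}\,d\xi,
\]
where the Fourier transform of the kernel is a beta integral. Since $p\geq1$, Stirling's formula gives $|\Gamma(p/2+i\xi)|^2\geq ce^{-\pi|\xi|}$. Therefore
\begin{equation}\label{eq:form}
\Big|\int\phi\,Jw\Big|\geq c\int e^{-\pi|\xi|}|\widehat F(\xi)|^2d\xi.
\end{equation}

\emph{Step 2: a large space of test functions.} Fix $\ell\geq2$ and let $\Lambda$ be large. Put $t_j=j(\ell+1)$ for $j\geq1$, and consider the functions
\[
q(t)=\sum_je^{-(t-t_j)^2}Q_j(t).
\]
Here $Q_j$ is a real trigonometric polynomial with frequencies $\xi\in\frac{2\pi}\ell\mathbb Z$ subject to
\[
st_j+\pi|\xi|\leq\Lambda.
\]
The pairs $(t_j,\xi)$ are the points of a lattice with cell area $2\pi(\ell+1)/\ell$ in a triangle of area $\Lambda^2/(\pi s)$. So the families $(Q_j)$ form a real vector space of dimension
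\begin{equation}\label{eq:dim}
n\sim\frac\ell{\ell+1}\cdot\frac{\Lambda^2}{2\pi^2s}.
\end{equation}
Normalize a non-zero family by $\max_j\|Q_j\|_{L^2(0,\ell)}=1$. All its Fourier coefficients then have modulus at most $1$. Let the maximum be attained at $j_0$, and let $I$ be the interval of length $\ell$ centred at $t_{j_0}$. The distance from $t_{j_0\pm k}$ to $I$ is at least $\ell/2+k$, and each $Q_j$ has period $\ell$. Hence
\begin{equation}\label{eq:mass}
\|q\|_{L^2(I)}\geq e^{-\ell^2/4}-2\sum_{k\geq1}e^{-(\ell/2+k)^2}\geq\tfrac12e^{-\ell^2/4}.
\end{equation}
Choose $\chi\in C_c^\infty(0,\Lambda/s+\ell+1)$ with values in $[0,1]$, equal to $1$ on $[1,\Lambda/s+\ell]\supset I$, and with derivatives bounded independently of $\Lambda$. Apply step 1 to $q_0=\chi q$. There are $O(\Lambda^2)$ terms in $q$, with frequencies $O(\Lambda)$. So \eqref{eq:norms} gives
\begin{equation}\label{eq:poly}
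\|w''\|+\|\phi''\|_{L^1}\leq\Lambda^C.
\end{equation}

\emph{Step 3: the estimate on this space.} Put $F_1(t)=e^{st/2}q(t)$. The Fourier transform of a term $e^{st/2}e^{-(t-t_j)^2}e^{i\xi_0t}$ has modulus $Ce^{st_j/2}e^{-(\xi-\xi_0)^2/4}$. Its squared norm in $L^2(e^{\pi|\xi|}d\xi)$ is at most $Ce^{st_j+\pi|\xi_0|}\leq Ce^\Lambda$. By the triangle inequality,
\[
\int e^{\pi|\xi|}|\widehat F_1(\xi)|^2d\xi\leq C\Lambda^4e^\Lambda.
\]
By \eqref{eq:mass}, $\int FF_1=\int\chi q^2\geq c$. Parseval's identity and the Cauchy-Schwarz inequality then give
\[
\int e^{-\pi|\xi|}|\widehat F(\xi)|^2d\xi\geq c\Lambda^{-4}e^{-\Lambda}.
\]
Combine this with \eqref{eq:form}, \eqref{eq:poly} and Lemma \ref{lem:dual}. For every normalized family,
\[
\|\Ra h_w\|_S\geq\Lambda^{-C}e^{-\Lambda},\qquad \|h_w\|\leq\Lambda^C.
\]
In particular, the linear map $(Q_j)\mapsto h_w$ is injective. Lemma \ref{lem:lower}, applied to its range, shows that $N(\eps)\geq n$ whenever $\eps<\Lambda^{-2C}e^{-\Lambda}$. By \eqref{eq:dim},
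\[
\liminf_{\eps\to0}\frac{N(\eps)}{\log^2(1/\eps)}\geq\frac\ell{\ell+1}\cdot\frac1{2\pi^2s}.
\]
Let $\ell\to\infty$. Since $N\leq N^*$, the proof is complete.
\end{proof}

\begin{example}
The electricity price model in \cite{cm} is \eqref{eq:ou} driven by a Brownian motion and exponential positive jumps. Add independent negative jumps at any finite positive rate, however small. At every level $b$, Corollary \ref{cor:ou} and Theorem \ref{teo:rates} give the following counts.
\begin{center}
\begin{tabular}{lcl}
Sizes of the negative jumps & $N(0)$ & $N(\eps)$ as $\eps\to0$\\ \hline
none (the original model) & $1$ & bounded\\
exponential & $2$ & bounded\\
gamma of integer shape $k$ & $k+1$ & bounded\\
gamma of shape $3/2$ & $\infty$ & $\sim\log^2(1/\eps)/(11\pi^2)$\\
constant & $\infty$ & of exact order $\eps^{-1/4}$
\end{tabular}
\end{center}
\end{example}

\end{document}
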